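# Stability of fitted vector autoregressive processes through the reverse characteristic polynomial alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive model fitted to stable data need not be stable. For vector processes, the usual guarantees involve norms or condition numbers of the coefficient matrices. We show that least squares needs none of these. Suppose that a stable $d$-dimensional Gaussian process has lag at most $L$ and that its reverse characteristic polynomial has modulus between $\epsilon$ and $\epsilon^{-1}$ on the unit circle. Then $dL/\epsilon^2$ samples, up to logarithmic factors, make the fit stable with high probability, however non-normal the coefficients are. The samples may be spread over multiple series of arbitrary lengths. We prove a matching lower bound, and we locate all fitted roots in a region determined by the true roots.

*MSC:* 62M10, 60B20. *Keywords:* autoregressive process, stability, least squares, spectral radius, sample complexity.

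## 1. Introduction

Vector autoregressions are a standard description of interacting time series in economics, climate science and neuroscience. Once fitted, such a model is iterated to produce forecasts and impulse responses, which is sensible only if the fit is stable. Least squares does not enforce stability, so one would like to know how much data it needs to deliver it.

Chakraborty, Lederer and von Sachs (2023) study the stability of a hierarchical group-LASSO fit of multiple univariate processes. They call a stable process *$\epsilon$-stable* if
$$\epsilon\le|\det(I-A_1z-\dots-A_Lz^L)|\le\epsilon^{-1}\qquad\text{for }|z|=1 .$$
They state this definition in every dimension $d$ but use it only for $d=1$. We ask: *does this condition on the determinant alone control the stability of a fitted vector process, and at what sample size?*

One would expect not. The matrix
$$A_1=\begin{pmatrix}2&a\\-4/a&-2\end{pmatrix}\tag{1}$$
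is nilpotent, so its process is $\epsilon$-stable for every $\epsilon<1$. Deleting the entry $-4/a$, which can be arbitrarily small, creates the eigenvalues $\pm2$. Thus no fixed accuracy in the coefficients implies stability throughout the $\epsilon$-stable class. The answer is nevertheless affirmative.

Finite-sample theory has mostly addressed coefficient and prediction errors. Basu and Michailidis (2015) assume bounds on the extreme singular values of the matrix polynomial above. For least squares, see Simchowitz et al. (2018), Jedra and Proutiere (2020), Tu, Frostig and Soltanolkotabi (2022), Yüksel, Even and Flammarion (2024), and Zhou and Tu (2026). Jongeneel, Sutter and Kuhn (2021) observe that results of this kind do not guarantee stability, and they project the estimate onto the stable matrices.

Closest in spirit to our work is the sampling pseudospectrum of Wormell (2026). It assesses fitted eigenvalues through the spectral radius of a variance operator, and Gaussian autoregressions are among its examples. We know of no earlier stability guarantee for least squares that is uniform over all processes with a given determinant.

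**Current limitations and our contributions.**

- **L1.** Passing from coefficient errors to stability requires resolvent norms or similar constants. These are unbounded over the family (1).
- **C1.** Theorem 3.1 gives stability and the location of every fitted root. Its sample-size condition depends only on the determinant.
- **L2.** For $d=1$, the stability theorem of Chakraborty, Lederer and von Sachs requires at least of order $ML_0^2L^3\epsilon^{-22}$ samples from $M$ realizations of a process with true lag $L_0$.
- **C2.** For the unpenalized fit, $dL/\epsilon^2$ samples suffice up to logarithms, for every $d$ and $M$ (Corollary 3.2). This is linear in $d$, although the model has $d^2L$ coefficients.
- **L3.** Sufficient conditions leave open how large the threshold really is.
- **C3.** Theorem 3.3 shows that $dL/\epsilon^2$ is the threshold for least squares, up to logarithms.

Several ingredients are classical. Sums of Poisson kernels at the poles govern the asymptotic variance of univariate autoregressive spectra (Xie and Ljung, 2004). Bounding a spectral radius through high powers goes back to Geman (1986) and Bai and Yin (1986). Expanding moments of time series in Dirichlet kernels is standard (Brillinger, 1981). Our main technical contribution is Proposition 4.2, a dimension-free moment bound for products of dependent sample covariance matrices.

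**Organization of the paper.** Section 2 sets notation, Section 3 states the results, and Section 4 proves them. Two auxiliary propositions are proved in Appendices A and B. Appendix C lists the known facts (K1)–(K5) that we use.

## 2. Preliminaries

### 2.1. General notations

The closed unit disk is $\mathbb D$. The letters $\omega,\zeta$ denote points of $\partial\mathbb D$, and $d\omega$ is the uniform probability measure there. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\rho(\cdot)$ for the operator norm, Frobenius norm, nuclear norm and spectral radius. For a vector-valued function on $\partial\mathbb D$, $\|\cdot\|_{L^q}$ is the $L^q$-norm of its Euclidean length. The letters $c,C$ denote positive absolute constants.

### 2.2. Notations for autoregressive processes

Consider the $d$-dimensional process
$$X_t=A_1X_{t-1}+\dots+A_LX_{t-L}+U_t .\tag{2}$$
Put $N:=dL$ and $\mathcal A_z:=I-A_1z-\dots-A_Lz^L$. Let $\mathbf A$ be the $N\times N$ companion matrix, with eigenvalues $\mu_1,\dots,\mu_N$. The reverse characteristic polynomial is $p(z):=\det\mathcal A_z=\prod_j(1-\mu_jz)$. The process is *stable* if $\rho(\mathbf A)<1$.

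**Definition 2.1 (Delay).** For a stable process, set
$$\tau(\omega):=\sum_{j=1}^N\frac{1-|\mu_j|^2}{|\omega-\mu_j|^2},\qquad \tau:=\max_{\omega}\tau(\omega).$$

Each summand has mean one, so $\tau\ge N$. Also, $\tau\le 2N/(1-\rho(\mathbf A))$.

**Definition 2.2 (Blaschke product).** Set $b(w):=\prod_\nu\frac{w-\nu}{1-\bar\nu w}$, where $\nu$ runs over the roots of the minimal polynomial of $\mathbf A$, with multiplicity.

On $\partial\mathbb D$ we have $|b|=1$, and $|b'(\omega)|$ is a partial sum of $\tau(\omega)$. Hence $|b'|\le\tau$ on $\mathbb D$.

**Lemma 2.3 ($\epsilon$-stability bounds the delay).** *An $\epsilon$-stable process has $\tau\le N/\epsilon^2$.*

*Proof.* With $z=\bar\omega$,
$$\tau(\omega)=\operatorname{Re}\sum_j\frac{1+\mu_jz}{1-\mu_jz}=\operatorname{Re}\frac{Np(z)-2zp'(z)}{p(z)} .$$
Bernstein's inequality (K1), applied to $e^{-iN\theta}p(e^{2i\theta})$, bounds the modulus of the numerator by $N/\epsilon$. The denominator has modulus at least $\epsilon$. ∎

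## 3. Statistical Model and Estimator

### 3.1. Statistical Model

Let (2) be stable, with independent innovations $U_t\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is an arbitrary positive definite matrix. The true lag may be smaller than $L$. We observe $M$ independent stationary realizations, the $m$-th at times $1-L,\dots,T_m$, where $T_m\ge1$. The total number of post-samples is $D:=T_1+\dots+T_M$.

### 3.2. Estimator and Main Results

The least-squares estimator $(\hat A_1,\dots,\hat A_L)$ minimizes
$$\sum_{m=1}^M\sum_{t=1}^{T_m}\big\|X^m_t-A_1X^m_{t-1}-\dots-A_LX^m_{t-L}\big\|^2 .$$
We write $\hat{\mathbf A}$ and $\hat{\mathcal A}_z$ for its companion matrix and matrix polynomial.

**Theorem 3.1 (Main Theorem).** *For $\delta\in(0,1)$, let*
$$k:=\lceil\log(3\tau^2/\delta)\rceil,\qquad\eta:=22\,k\sqrt{\frac{\tau\log(eD)}D}.$$
*If $\eta\le1/4$, then with probability at least $1-\delta$ the estimator is unique and the following hold.*

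1. *The fitted process is stable, and $\rho(\hat{\mathbf A})\le1-(1-\eta)/\tau$.*
2. *All eigenvalues of $\hat{\mathbf A}$ lie in $\Omega:=\{w\in\mathbb D:|b(w)|\le\eta\}$. Each connected component of $\Omega$ contains equally many eigenvalues of $\hat{\mathbf A}$ and of $\mathbf A$, counted with multiplicity.*
3. *For all $z\in\mathbb D$, $\ \big|\log|\det\hat{\mathcal A}_z|-\log|\det\mathcal A_z|\big|\le\eta+6d\eta^2$.*

For the family (1), $\tau=2$ and $b(w)=w^2$. The theorem therefore gives $\rho(\hat{\mathbf A})\le\sqrt\eta$, uniformly in $a$.

**Corollary 3.2 (Sample complexity).** *There is an absolute constant $C$ with the following property. If the process is $\epsilon$-stable and*
$$D\ge C\,\frac{dL}{\epsilon^2}\log^3\Big(\frac{e\,dL}{\epsilon\delta}\Big),\tag{3}$$
*then the fit is stable with probability at least $1-\delta$. If $D$ is at least $d$ times the right-hand side, the fit is $\epsilon/2$-stable with that probability.*

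*Proof.* The function $\log(eD)/D$ is decreasing. For large $C$, Lemma 2.3 therefore gives $\eta\le1/10$ in the first case and $\eta\le1/(10\sqrt d)$ in the second. In the second case, $\eta+6d\eta^2<\log2$. ∎

*Remark (Different processes, unknown lag).* Suppose the $M$ series come from different $\epsilon$-stable processes of lag $L_0\le L$, and each $T_m$ satisfies (3) with $\delta/(ML)$ in place of $\delta$. Adding zero coefficients does not change the determinant. By a union bound, the separate fits at all lags from $L_0$ to $L$ are simultaneously stable with probability at least $1-\delta$. On this event, any data-driven lag in that range gives stable refits.

**Theorem 3.3 (Sharpness).** *Let $d,L,\epsilon,T$ vary along a sequence such that, with $N=dL\to\infty$ and $T\to\infty$,*
$$\log(1/\epsilon)=o(N),\qquad N\log^3T=o(T),\qquad T=o(N/\epsilon^2).$$
*Then there are $\epsilon$-stable processes (2) whose fit from one series with $T$ post-samples is unstable with probability at least $1/2-o(1)$.*

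Provided $\log(1/\epsilon)=o(N)$, the theorem applies to sample sizes just below $N/\epsilon^2$ whenever $\epsilon^2\log^3N\to0$. For larger $\epsilon$, the quantity $N/\epsilon^2$ is within logarithmic factors of $N$, and the estimator is not even unique when $D<N$. So (3) is sharp up to logarithmic factors throughout the range $\log(1/\epsilon)=o(N)$.

## 4. Statistical Guarantees

We first express the fitted roots through one random matrix, which plays the role of the effective noise. We then bound its spectral radius and deduce the two theorems.

### 4.1. The whitened process

Let $\Gamma$ be the covariance matrix of $\mathbf X_{t-1}:=(X_{t-1}^\top,\dots,X_{t-L}^\top)^\top$. It is positive definite because $\Sigma$ is. Put $x_t:=\Gamma^{-1/2}\mathbf X_{t-1}$ and $u_t:=\Sigma^{-1/2}U_t$. Both have identity covariance, $u_t$ is independent of $(x_{t'})_{t'\le t}$, and
$$x_{t+1}=\Phi x_t+Bu_t,\qquad\Phi\Phi^\top+BB^\top=I,\tag{4}$$
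where $\Phi:=\Gamma^{-1/2}\mathbf A\Gamma^{1/2}$ and $B$ is a real $N\times d$ matrix. Define $R(w):=(wI-\Phi)^{-1}B$.

The next lemma rests on a standard identity for characteristic functions of contractions (Sz.-Nagy and Foias, 1970).

**Lemma 4.1 (Kernel bounds).** *We have $\|R(\omega)\|_F^2=\tau(\omega)$. Moreover, for all $\omega'\in\partial\mathbb D$,*
$$\|R(\omega)^\top R(\omega')\|_*\le\tau,\qquad\int\|R(\omega)^\top R(\omega')\|\,d\omega\le\log(e\tau).$$

*Proof.* With $Q:=(I-\bar\omega\Phi)^{-1}$, equation (4) gives $R(\omega)R(\omega)^*=Q+Q^*-I$. Taking traces proves the first claim, and the nuclear-norm bound follows from it.

Let $\Pi:=I-(\Phi\ B)^\top(\Phi\ B)$, which is an orthogonal projection by (4). Let $W(\omega):=\binom{R(\omega)}{I}$. Since $(\Phi\ B)W(\omega)=\omega R(\omega)$,
$$(\Pi W(\omega))^\top\,\Pi W(\omega')=I+(1-\omega\omega')R(\omega)^\top R(\omega').$$
The case $\omega=\bar\omega'$ shows that $\Pi W(\omega')$ is an isometry. Hence $\|R(\omega)^\top R(\omega')\|\le\min\{\tau,2/|1-\omega\omega'|\}$. The integral of this bound is at most $\pi^{-1}\int_0^\pi\min\{\tau,\pi/\theta\}\,d\theta=\log(e\tau)$. ∎

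Now set
$$\Delta:=I-\frac1D\sum_{m,t}x^m_t(x^m_t)^\top,\qquad V:=\frac1D\sum_{m,t}u^m_t(x^m_t)^\top .$$
If $I-\Delta$ is invertible, the estimator is unique and $\hat{\mathbf A}$ is similar to $\Phi_1$, where $\Phi_s:=\Phi+sBV(I-\Delta)^{-1}$. Define
$$H(\zeta,s):=\Delta+sR(\zeta)V,\qquad Z_\xi(w):=V(I-\xi\Delta)^{-1}R(w).$$
Wherever the inverses exist, Sylvester's determinant identity gives
$$\det(wI-\Phi_s)=\det(wI-\Phi)\,\det(I-sZ_1(w)),\tag{5}$$
$$\det(I-\xi H(\zeta,s))=\det(I-\xi\Delta)\,\det(I-\xi sZ_\xi(\zeta)).\tag{6}$$

*Remark (Why operator norms are too crude).* Take $L=1$, $\Sigma=I$ and $A_1=\operatorname{diag}(1-1/d,0,\dots,0)$. Then $\tau<3d$, but the first column of $VR(1)$ has expected squared length $d(2d-1)/D$. Making this small takes of order $d^2$ samples. To reach a sample size linear in $d$, we bound spectral radii directly.

### 4.2. Control of the effective noise

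A *filtered process* is a process $f^m_t=\sum_{h\ge0}c_hu^m_{t-h}$ with absolutely summable complex matrices $c_h$. Its transfer function is $F(\omega)=\sum_hc_h\omega^{-h}$. For example, $x$ has transfer function $R$. For two filtered processes, write
$$\mathcal C(f,g):=\frac1D\sum_{m,t}\Big(f^m_t(g^m_t)^\top-\mathbb E\big[f^m_t(g^m_t)^\top\big]\Big).$$

**Proposition 4.2 (Moment bound).** *Let $k\ge1$ and $\Xi:=\mathcal C(f^1,g^1)\cdots\mathcal C(f^k,g^k)$. Here $f^i,g^i$ are filtered processes of compatible dimensions with transfer functions $F_i,G_i$, and $f^1,g^k$ are scalar. Suppose that the matrices $K_i(\omega,\omega'):=G_i(\omega)^\top F_{i+1}(\omega')$, $i<k$, satisfy*
$$\sup_{\omega,\omega'}\|K_i(\omega,\omega')\|_*\le\kappa,\qquad\sup_{\omega'}\int\|K_i(\omega,\omega')\|\,d\omega\le\Lambda,$$
*where $\Lambda\ge\log(eD)$ and $0<\kappa\Lambda\le D$. Then*
$$\mathbb E|\Xi|^2\le\Big(\frac{4k^2\kappa\Lambda}D\Big)^k\,\|F_1\|_{L^\infty}^2\Big(\frac{\|G_k\|_{L^2}^2}\kappa+\|G_k\|_{L^1}^2\Big).$$

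The proof is in Appendix A.

**Theorem 4.3 (Bound on the effective noise).** *Under the assumptions of Theorem 3.1, with probability at least $1-\delta$,*
$$\rho(H(\zeta,s))\le\eta\quad\text{and}\quad|\operatorname{tr}(VR(\zeta))|\le\eta\qquad\text{for all }\zeta\in\partial\mathbb D,\ s\in\mathbb D.\tag{7}$$

*Proof.* Put $\ell:=\log(eD)$ and note that $4\tau\ell\le D$. We have $H(\zeta,s)=\mathcal C(f,x)$, where $f_t:=sR(\zeta)u_t-x_t$ has transfer function $sR(\zeta)-R(\omega)$.

By Lemma 4.1, Proposition 4.2 applies to each entry of $H(\zeta,s)^k$ with
$$\kappa=2\tau,\qquad\Lambda=2\ell,\qquad\|F_1\|^2_{L^\infty}\le4\tau,\qquad\|G_k\|_{L^1}\le\|G_k\|_{L^2}=1 .$$
There are $N^2\le\tau^2$ entries. Thus, for every integer $k\ge1$,
$$\mathbb E\|H(\zeta,s)^k\|_F^2\le8\tau^3\Big(\frac{16k^2\tau\ell}D\Big)^k.\tag{8}$$

Each entry of $H^k$ is a polynomial of degree at most $k$ in $s$. In $\zeta$, it is a polynomial of degree at most $kN$ divided by $\det(\zeta I-\Phi)^k$. Cauchy–Schwarz in $s$ and (K3) in $\zeta$ give
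$$\sup_{\zeta,s}\|H^k\|_F^2\le(k+1)(1+k\tau)\iint_{(\partial\mathbb D)^2}\|H^k\|_F^2\,d\zeta\,ds .$$
The prefactor is at most $4^k\tau$, and $\rho(H)^{2k}\le\|H^k\|_F^2$. With $k$ and $\eta$ as in Theorem 3.1, Markov's inequality shows that the first bound in (7) fails with probability at most $8\tau^4(64/484)^k\le8\tau^4e^{-2k}$.

Next, $\operatorname{tr}(VR(\zeta))=D^{-1}\sum_{m,t}(x_t^m)^\top R(\zeta)u_t^m$ has uncorrelated summands, so its second absolute moment is $\tau(\zeta)/D$. By (K4), its $2k$-th absolute moment is at most $(4k^2\tau/D)^k$. Applying (K3) to its $k$-th power shows that the second bound fails with probability at most $(1+k\tau)(4/484)^k\le\tau^4e^{-2k}$.

The total failure probability is at most $9\tau^4e^{-2k}\le\delta$. ∎

### 4.3. Stability of the estimated model

*Proof of Theorem 3.1.* We work on the event (7). Taking $s=0$ gives $\rho(\Delta)\le\eta$, so the estimator is unique.

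Fix $\zeta$. For $|\xi|<1/\eta$ and $s\in\mathbb D$, the left-hand side of (6) is nonzero. Therefore $\rho(\xi Z_\xi(\zeta))<1$. Apply the maximum principle (K2) to $\xi\mapsto Z_\xi(\zeta)$ on disks whose radii increase to $1/\eta$. This gives
$$\rho(Z_\xi(\zeta))\le\eta\qquad\text{for }|\xi|<1/\eta .\tag{9}$$

*Assertion 2.* The functions $z\mapsto Z_1(1/z)$ and $w\mapsto b(w)Z_1(w)$ extend holomorphically to a neighbourhood of $\mathbb D$. For the second, this holds because the minimal polynomial cancels the poles of the resolvent. By (9) and (K2),
$$\rho(Z_1(w))\le\eta\quad(|w|\ge1),\qquad|b(w)|\,\rho(Z_1(w))\le\eta\quad(|w|\le1),$$
for every $w$ outside the spectrum of $\Phi$.

Let $w$ be an eigenvalue of $\Phi_s$ for some $s\in[0,1]$. Either $w$ is an eigenvalue of $\Phi$, so that $b(w)=0$, or (5) forces $\rho(Z_1(w))\ge1$. In both cases $w\in\Omega$. The eigenvalues move continuously with $s$, so their number in each component of $\Omega$ is constant.

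*Assertion 1.* If $0\ne w\in\Omega$, then $1=|b(w/|w|)|\le\eta+\tau(1-|w|)$, which rearranges to the stated bound.

*Assertion 3.* By (9), the function $\varphi(\xi):=-\sum_{j\ge1}\xi^j\operatorname{tr}(Z_\xi(\zeta)^j)/j$ is a holomorphic logarithm of $\det(I-\xi Z_\xi(\zeta))$ on $|\xi|<1/\eta$. It satisfies $\varphi(0)=0$ and $\varphi'(0)=-\operatorname{tr}(VR(\zeta))$. On $|\xi|\le1/(2\eta)$ it is bounded by $d\log2$. Cauchy's estimates give
$$|\varphi(1)|\le\eta+d\log2\sum_{j\ge2}(2\eta)^j\le\eta+6d\eta^2 .$$
By (5), $e^{\varphi(1)}=\det\hat{\mathcal A}_z/\det\mathcal A_z$ at $z=1/\zeta$. This proves the claim on $\partial\mathbb D$. Neither determinant vanishes on $\mathbb D$, so the maximum principle extends it to $\mathbb D$. ∎

### 4.4. Sharpness of the sample size

One root close to the unit circle is enough to destabilize the fit. The following statement is proved in Appendix B.

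**Proposition 4.4 (One slow root).** *Consider a sequence of models with $M=1$, $N\ge2$ and $D=T\to\infty$. Suppose that $\mu_1=1-\gamma$ is real and that the other eigenvalues contribute at most $\tau_0$ to $\tau(\omega)$, for every $\omega$. If $\gamma T\to0$ and $\tau_0\log^3T=o(T)$, then the fit is unique and unstable with probability at least $1/2-o(1)$.*

*Proof of Theorem 3.3.* The assumptions force $\epsilon\to0$. Let $n:=\lfloor N/2\rfloor$ and $\varrho:=1-1/n$. For an integer $0\le j\le n/2$, put $J:=(7/4)^j$ and $\gamma:=1/(nJ^2)$, and define
$$p(z):=\frac{1-(1-\gamma)z}{1-\varrho z}\,(1-\varrho^nz^n)\,q(z)^j,\qquad q(z):=1+\frac z2+\frac{z^2}4=\frac{1-z^3/8}{1-z/2}.$$
This is a real polynomial of degree $n+2j\le N$, with $p(0)=1$ and no roots in $\mathbb D$. At $z=e^{i\theta}$ with $|\theta|\le\pi$, its three factors behave as follows.

- The modulus of the first is within constant factors of $(\gamma+|\theta|)/(n^{-1}+|\theta|)$. This ratio lies in $[J^{-2},1]$ and is at least $1/2$ when $|\theta|\ge1/n$.
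- The modulus of the second lies in $[1/2,3/2]$.
- The modulus of the third lies in $[J^{-1},J]$, because $4/7<7/12\le|q|\le7/4$. When $|\theta|\le1/n$, it is at least $(7/4-1/n)^j\ge J/2$.

Hence $c/J\le|p|\le J/c$ on $\partial\mathbb D$. Choose the largest $j$ with $J\le c/\epsilon$. It is eventually at most $n/2$, since $\log(1/\epsilon)=o(N)$. Then $\epsilon\le|p|\le\epsilon^{-1}$ and $\gamma\le C\epsilon^2/N$, so $\gamma T\to0$.

To realize $p$, write $1-p(z)=\sum_{i=1}^d\sum_{l=1}^La_{il}z^{(i-1)L+l}$ and define the coordinates of the process by
$$X_{t,1}=\sum_{i,l}a_{il}X_{t-l,i}+U_{t,1},\qquad X_{t,i+1}=X_{t-L,i}+U_{t,i+1}\quad(i<d).$$
Then $\mathcal A_z(1,z^L,\dots,z^{(d-1)L})^\top=(p(z),0,\dots,0)^\top$. Deleting the first row and column of $\mathcal A_z$ leaves a unit triangular matrix. Therefore $\det\mathcal A_z=p(z)$.

The Poisson kernels at the $n$ points $\varrho e^{2\pi il/n}$ sum to $n(1-\varrho^{2n})/|\omega^n-\varrho^n|^2\le3n$. Apart from these points and $1-\gamma$, the $N-n$ remaining eigenvalues have modulus $1/2$ or $0$, and each contributes at most $3$. Proposition 4.4 now applies with $\tau_0=3N$. ∎

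## 5. Conclusion

A two-sided bound on the reverse characteristic polynomial guarantees a stable least-squares fit in every dimension. The required sample size is $dL/\epsilon^2$, up to logarithmic factors.

Our results concern Gaussian innovations and the unpenalized fit at a lag no smaller than the true one. Example (1) suggests that they do not survive entrywise thresholding. We have not determined the optimal logarithmic factor. We also do not know whether the extra factor $d$ in Corollary 3.2 is needed for the fit to be $\epsilon/2$-stable.

## Appendix A. Proof of Proposition 4.2

**Step 1: expansion.** Regard the factors of $\Xi$ as vertices $1,\dots,k$ and those of $\bar\Xi$ as vertices $k+1,\dots,2k$. Conjugation replaces a transfer function $F(\omega)$ by $\overline{F(\bar\omega)}$, which preserves all hypotheses.

Each vertex has a left leg (its $f$) and a right leg (its $g$). For $v\notin\{k,2k\}$, matrix multiplication joins the right leg of $v$ to the left leg of $v+1$. We call this *link $v$*. Four legs belong to no link, and we call them free.

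By (K5), $\mathbb E|\Xi|^2$ is $D^{-2k}$ times a sum over the pairings of the $4k$ legs in which no vertex is paired with itself. There are at most $(4k-1)!!\le(2k)^{2k}$ such pairings. Fix one. Each pair is evaluated by
$$\mathbb E\big[f^m_t(g^{m'}_{t'})^\top\big]=\mathbf 1_{m=m'}\int\omega^{t-t'}F(\omega)G(\bar\omega)^\top d\omega .$$
Thus each pair carries one noise coordinate in $\{1,\dots,d\}$ and one integration variable, and its two legs have conjugate frequencies.

**Step 2: sums over time.** The pairs arrange the vertices into disjoint cycles, which we call *rings*. Each ring has at least two vertices, so the number $n$ of rings is at most $k$. The index $m$ is constant on a ring.

Let $\mathcal D_T(\omega):=\sum_{t=1}^T\omega^t$. For a ring with $r$ vertices, the sum over $m$ and the times has modulus at most
$$\Psi(\omega_1,\dots,\omega_r):=\sum_m\prod_{j=1}^r|\mathcal D_{T_m}(\omega_j\bar\omega_{j+1})|,\qquad\omega_{r+1}:=\omega_1 .$$
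We have $\|\mathcal D_T\|_{L^2}^2=T$ and, as in Lemma 4.1, $\|\mathcal D_T\|_{L^1}\le\log(eT)$. Integrating $\Psi$ over all variables except any one gives a sum of $r$-fold convolutions evaluated at $1$. By Young's inequality, this constant is at most
$$\sum_m\|\mathcal D_{T_m}\|_{L^2}^2\|\mathcal D_{T_m}\|_{L^1}^{r-2}\le D\Lambda^{r-2}.\tag{10}$$

**Step 3: sums over coordinates.** Each link contributes its matrix $K_i$, evaluated at the frequencies of its two legs. The pairs and links together arrange the legs into two paths, which end at the free legs, and some closed *loops*.

A loop contributes the trace of a product of link matrices or their transposes. We may bound it by the nuclear norm of any one factor times the operator norms of the others. A path is bounded by the operator norms of its link matrices times the lengths of its two end vectors.

**Step 4: selecting links.** Call a ring *terminal* if it contains vertex $k$ or $2k$. Let $a\in\{1,2\}$ be the number of terminal rings. For each nonterminal ring, *select* link $v$, where $v$ is the largest vertex of that ring.

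Every loop contains an unselected link. Otherwise, let $v$ be the smallest link of a loop consisting of selected links. The right leg of $v$ is paired with a leg of another vertex $v'$ in the same ring, and $v'<v$ because $v$ is selected. That leg belongs to link $v'$ or link $v'-1$, which lies in the same loop. This contradicts the minimality of $v$.

We can therefore put the nuclear norm of each loop on an unselected link. Bound all $2k-2-(n-a)$ unselected links by $\kappa$, and the two free left legs by $\|F_1\|_{L^\infty}$. The remaining integrand consists of the weights $\Psi$, the operator norms of the selected links, and the lengths of the two free right legs.

**Step 5: integration.** Integrate out the nonterminal rings in increasing order of their largest vertices. Consider the ring with largest vertex $v$. Any selected link entering one of its left legs has index below $v$, so it has already been removed. Its own selected link leads to vertex $v+1$, which lies in a different ring. By (10) and the hypothesis on $K_i$, this ring and its link contribute at most $D\Lambda^{r-2}\cdot\Lambda$, uniformly in the remaining variables.

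Finally, integrate out the terminal rings. Besides their factors (10), they contribute $\Theta_1:=\|G_k\|^2_{L^2}$ if $a=1$, by Cauchy–Schwarz, and $\Theta_2:=\|G_k\|_{L^1}^2$ if $a=2$.

The ring sizes sum to $2k$. Hence the pairing contributes at most
$$D^{-2k}\,\|F_1\|^2_{L^\infty}\,\kappa^{2k-2-n+a}\,D^n\Lambda^{2k-2n}\,\Lambda^{n-a}\,\Theta_a\le\|F_1\|_{L^\infty}^2\Big(\frac{\kappa\Lambda}D\Big)^{2k-n}\kappa^{a-2}\,\Theta_a .$$
Since $2k-n\ge k$ and $\kappa\Lambda\le D$, summing over the pairings proves the proposition. ∎

## Appendix B. Proof of Proposition 4.4

Rotate $x_t$ so that the first coordinate vector is an eigenvector of $\Phi$ for $\mu_1$. Write $x_t=(y_t,x_t')$ with $y_t$ scalar. Then $\Phi$ is block upper triangular, so $x'_t$ satisfies a system of the form (4) with delay at most $\tau_0$. Its transfer function consists of the last $N-1$ rows of $R$. Lemma 4.1 and (8) use only the form (4), so they apply to this subsystem.

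Let $r(\omega)$ be the first row of $R(\omega)$. Subtracting the two identities for the Frobenius norm gives $\|r(\omega)\|^2=(1-\mu_1^2)/|\omega-\mu_1|^2$. Consequently,
$$\mathbb E[y_ty_{t'}]=\mu_1^{|t-t'|},\qquad\|r\|^2_{L^\infty}=\|r(1)\|^2=\frac{2-\gamma}\gamma,\qquad\|r\|_{L^1}^2\le C\gamma\log^2(e/\gamma).$$
Partition the real matrix $H:=H(1,1)$ as $\begin{pmatrix}h&h_{12}\\h_{21}&H'\end{pmatrix}$. Whenever $I-H'$ is invertible,
$$\det(I-H)=\det(I-H')\,\big(1-h-h_{12}(I-H')^{-1}h_{21}\big).\tag{11}$$

**Step 1: the leading term.** The variables $\tilde u_t:=r(1)u_t/\|r(1)\|$ are independent standard normals, and
$$1-h=\frac1T\sum_{t=1}^Ty_t^2-\frac{\|r(1)\|}T\sum_{t=1}^T\tilde u_ty_t .$$
The first term has mean one. The martingale sum $T^{-1/2}\sum_t\tilde u_t(y_t-y_1)$ has variance at most $2\gamma T\to0$. Also, $y_1$ is independent of $\tilde u_1,\dots,\tilde u_T$. Hence $\sqrt{\gamma T}\,(1-h)$ converges in distribution to $-\sqrt2\,Y_1Y_2$, where $Y_1,Y_2$ are independent standard normals.

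**Step 2: high powers of $H'$.** Put $\ell:=\log(eT)$, $n:=\lceil\log T\rceil$ and $\vartheta^2:=16(n+2)^2\tau_0\ell/T$, so that $\vartheta\to0$. By (8), $\mathbb E\|H'^j\|_F^2\le8T^3\vartheta^{2j}$ for $1\le j\le n$. Thus $\|H'^n\|=o_P(T^{-q})$ for every fixed $q$, and $\sum_{j<n}\|H'^j\|=O_P(T^2)$.

With probability tending to one, therefore, $\rho(H')<1$ and $\det(I-H')>0$. Moreover,
$$\sum_{j\ge n}H'^j=H'^n(I-H'^n)^{-1}\sum_{j<n}H'^j=o_P(T^{-q})\qquad\text{for every }q .$$
Cauchy–Schwarz and Gaussian fourth moments give $\mathbb E\|h_{12}\|^2\le CN/\gamma$ and $\mathbb E\|h_{21}\|^2\le CN\tau_0$. Since $N-1\le\tau_0\le T$, it follows that $\sqrt{\gamma T}\sum_{j\ge n}h_{12}H'^jh_{21}\to0$ in probability.

**Step 3: low powers of $H'$.** For $0\le j<n$, apply Proposition 4.2 to $h_{12}H'^jh_{21}$, which has $j+2$ factors. All its links lie in the subsystem, so we may take $\kappa=2\tau_0$ and $\Lambda=2\ell$. At the ends, $\|F_1\|^2_{L^\infty}\le8/\gamma$ and $G_{j+2}=r$.

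We have $\|r\|_{L^2}=1$. Since eventually $\gamma\le1/T$, we also have $\tau_0\|r\|^2_{L^1}\le C\tau_0\ell^2/T\to0$. Therefore
$$\gamma T\;\mathbb E|h_{12}H'^jh_{21}|^2\le\frac{CT}{\tau_0}\Big(\frac{16(j+2)^2\tau_0\ell}T\Big)^{j+2}\le C(j+2)^4\vartheta^{2j}\,\frac{\tau_0\ell^2}T .$$
The sum over $j<n$ of the square roots of these bounds tends to zero.

**Step 4: conclusion.** By (11) and Steps 1–3, $\mathbb P(\det(I-H)<0)\to1/2$. Since $I-H=T^{-1}\sum_t(x_t-R(1)u_t)x_t^\top$, the vectors $x_t$ span $\mathbb R^N$ on this event. So $I-\Delta$ is positive definite and the estimator is unique. Equations (5) and (6) then give
$$\det\hat{\mathcal A}_1=\det\mathcal A_1\,\frac{\det(I-H)}{\det(I-\Delta)}<0 .$$
Because $\det\hat{\mathcal A}_0=1$, the fitted polynomial has a root in $(0,1)$. ∎

## Appendix C. Known results used in the proofs

**(K1) Bernstein's inequality.** A complex trigonometric polynomial $f$ of degree at most $n$ satisfies $\sup|f'|\le n\sup|f|$.

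**(K2) Maximum principle** (Vesentini, 1968). If a square-matrix-valued function $F$ is holomorphic near a closed disk, then $\rho(F)$ is subharmonic. In particular, its maximum over the disk is attained on the boundary.

**(K3) Takenaka–Malmquist system** (see Ninness and Gustafsson, 1997). For $|\nu_1|,\dots,|\nu_n|<1$, the constant $1$ and the functions
$$\frac{\sqrt{1-|\nu_j|^2}}{\zeta-\nu_j}\prod_{i<j}\frac{1-\bar\nu_i\zeta}{\zeta-\nu_i},\qquad j=1,\dots,n,$$
form an orthonormal basis, in $L^2(\partial\mathbb D)$, of the functions $f=q/\prod_j(\zeta-\nu_j)$ with $q$ a polynomial of degree at most $n$. By Cauchy–Schwarz, every such $f$ satisfies
$$|f(\zeta)|^2\le\Big(1+\sum_j\frac{1-|\nu_j|^2}{|\zeta-\nu_j|^2}\Big)\int|f|^2\,d\omega .$$

**(K4) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most two in jointly Gaussian variables satisfies $(\mathbb E|f|^q)^{1/q}\le(q-1)(\mathbb E|f|^2)^{1/2}$ for $q\ge2$.

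**(K5) Wick's formula** (Janson, 1997, Chapter 3). For centred, jointly Gaussian, possibly complex $f_v,g_v$, the expectation $\mathbb E\prod_v(f_vg_v-\mathbb E[f_vg_v])$ is a sum over those pairings of the variables that pair no $f_v$ with its own $g_v$. Each term is the product, over the pairs, of the expected product of the two paired variables.
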